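# EQUILIBRIUM PROGRAMMING: THE COST OF ASSUMING ANTISYMMETRY ONLY ON THE ADMISSIBLE SET

Claude

*Autonomous unpublished manuscript*

Equilibrium problems on a ball with regular convex constraints are considered. The objective has a Lipschitz partial gradient and is antisymmetric relative to the equilibrium only at admissible points. The number of evaluations of the constraints and of their Jacobian–vector products needed for accuracy $\varepsilon$ in high dimension is estimated. If constraint values are measured in the max-norm, as in the Slater condition, the order for deterministic methods is $\varepsilon^{-8/3}$, while for affine constraints a randomized method attains $\varepsilon^{-2}$, both up to logarithmic factors. In the Euclidean norm the exact order is $\varepsilon^{-3}$, with or without randomization.

## 1. INTRODUCTION

A method can handle functional constraints by projecting onto the admissible set $D$, or by introducing prices and working on a simple set $\Omega\supset D$. Antipin [1] gives a forecast method of each kind. His projection process needs an inequality only on $D$. His price process needs antisymmetry relative to the equilibrium on all of $\Omega$, because its iterates are generally not admissible. The augmented Lagrangian method of Zhao, Zhu, and Zhang [2] also assumes an inequality on all of $\Omega$. Under these hypotheses, accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ steps (see [1, (5.29)] and [2, 3]).

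Can some method that does not project onto $D$ keep this rate when the hypothesis holds only on $D$? In the Euclidean setting of [1], none can. For the Lipschitz problems with regular constraints defined in Section 2, we obtain the following worst-case numbers of constraint evaluations, Jacobian–vector products included.

| Norm of constraint values | Deterministic methods | Randomized methods |
|---|---|---|
| max-norm | $\widetilde\Theta(\varepsilon^{-8/3})$ | $\widetilde O(\varepsilon^{-2})$ for affine constraints |
| Euclidean | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-3})$ |

The tilde hides powers of the logarithms of $1/\varepsilon$ and of the dimensions. The lower bounds use dimensions polynomial in $1/\varepsilon$ and in the number of objective evaluations. They hold even for linear constraints with a Slater point, a unique equilibrium, and a zero multiplier. Thus, in the max-norm, randomization lowers the exponent. For a single ball–simplex matrix game it does not [4].

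Our examples build on known devices. Chains that disclose one direction at a time are used for nonconvex minimization in [5], and lower bounds for affine constraints appear in [6]. The lengthening of a chain by inner chains is taken from [7–9]. The closest of these works is that of Pan, Zheng, and Li [9], which finds the deterministic exponents $3$ and $5/2$ for nonconvex–concave minimax problems. The exponent $2/3$ for ball–simplex games is due to Kornowski and Shamir [10] (lower bound) and Karmarkar, O'Carroll, and Sidford [11] (upper bound). None of these works concerns the antisymmetry condition. The new element in our examples is a nonpotential field in which a charge on imbalance restores antisymmetry at admissible points while disclosing nothing about the equilibrium.

## 2. FORMULATION OF THE PROBLEM

As in [1], we seek a point
$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in D\},\qquad D=\{w\in\Omega\mid g(w)\le0\}.\tag{2.1}$$
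Here $\Omega$ is the Euclidean ball $|w|\le R$ in $\mathbb R^n$. The function $\Phi(v,\cdot)$ and the $m$ components of $g$ are convex and differentiable. We write $F(v)=\nabla_w\Phi(v,v)$ and denote projection by $\pi$. Inequalities (3.3) and (3.8) of [1] are
$$\Phi(w,v^*)\le\Phi(w,w),\tag{A}$$
$$\Phi(w,w)-\Phi(w,v^*)-\Phi(v^*,w)+\Phi(v^*,v^*)\ge0.\tag{B}$$
Inequality (B) is antisymmetry relative to the equilibrium. By (2.1), it implies (A) at every $w\in D$. The convergence theorem of [1] assumes (B) on $\Omega$. We assume only that some solution satisfies (A) on $D$. Our examples will also satisfy (B) on $D$.

Let $\|\cdot\|$ be either the max-norm or the Euclidean norm on $\mathbb R^m$. For $v,w\in\Omega$ and $h\in\mathbb R^n$, assume
$$|F(v)-F(w)|\le L|v-w|,\qquad |F(v)|\le LR,\tag{2.2}$$
$$\|\nabla g(v)h\|\le G|h|,\qquad \|g(w)-g(v)-\nabla g(v)(w-v)\|\le\tfrac H2|w-v|^2,\tag{2.3}$$
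$$\operatorname{dist}(w,D)\le\theta\|g(w)_+\|.\tag{2.4}$$
These assumptions define the *max-norm class* and the *Euclidean class*. If all $g_j(\bar w)\le-\sigma<0$ at some $\bar w\in\Omega$, then moving $w$ toward $\bar w$ gives (2.4) with $\theta=2R/\sigma$.

By convexity, (A) implies the Minty inequality $\langle F(w),w-v^*\rangle\ge0$ on $D$. Applying it at $w=\pi_D(u)$ and using (2.2), we obtain
$$\langle F(u),u-v^*\rangle\ge-3LR\operatorname{dist}(u,D)\qquad\forall u\in\Omega.\tag{2.5}$$

**Definition 1.** *A point $v\in\Omega$ is an $\varepsilon$-equilibrium if $\Phi(v,v)\le\Phi(v,w)+\varepsilon$ for all $w\in D$ and $\operatorname{dist}(v,D)\le\varepsilon/(LR)$.*

**Definition 2.** *An objective call at $v\in\Omega$ returns the function $\Phi(v,\cdot)$. A constraint call returns one of the vectors $g(v)$, $\nabla g(v)h$, $\nabla g^\top(v)p$, for arguments chosen by the method. The method knows $\Omega$ and all constants, and its other computations are free.*

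A step of the price process (5.5) of [1] takes a fixed number of calls. Our upper bounds use objective calls only to obtain $F(v)$. The results are stated in terms of
$$Z=LR^2/\varepsilon,\qquad\kappa=\theta G,$$
which are unchanged by rescaling $w$, $\Phi$, and $g$. We assume $\kappa\ge3$.

## 3. A FUNCTION ANTISYMMETRIC ON A CONE

Let $R=1$, let $N$ be even, let $k\ge2$, and put $\tau=1/(16\sqrt N)$. Take an orthonormal system consisting of a vector $\nu$ and vectors $\xi_{ij}$, $1\le i\le N$, $0\le j\le k$. Set $\omega_0=\omega_k=k^{-1/2}$ and $\omega_j=1$ for $0<j<k$. Define
$$a_i=\xi_{i0},\qquad b_i=\xi_{ik},\qquad e_i=a_i+b_i+k^{-1/2}\sum_{0<j<k}\xi_{ij},$$
$$c_{ij}=\omega_j\xi_{ij}-\omega_{j-1}\xi_{i,j-1}\qquad(1\le j\le k).$$
The $e_i$ are mutually orthogonal, $|e_i|^2<3$, and $\langle c_{ij},e_l\rangle=0$.

Suppose that $D=K\cap\Omega$, where $K$ is a closed convex cone containing the span of the $e_i$, and that
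$$\tau k\Big(\sum_j\langle c_{ij},w\rangle^2\Big)^{1/2}\le\langle\nu,w\rangle\qquad\forall w\in K,\ \forall i.\tag{3.1}$$
Since $\sum_jc_{ij}=(b_i-a_i)/\sqrt k$, the Cauchy inequality gives
$$\tau|\langle a_i-b_i,w\rangle|\le\langle\nu,w\rangle\qquad\forall w\in K,\ \forall i.\tag{3.2}$$

Let $\varphi(s)=\min\{1,\max\{0,s\}\}$ and $t_i=\langle b_i,w\rangle/\tau$. Introduce the following functions of $w$:
$$\mu_0=1,\qquad\mu_i=\min_{l\le i}\varphi(t_l-2),\qquad\gamma_i=\mu_{i-1}-\mu_i,$$
$$\chi_i=\min\{\varphi(t_i-1),\varphi(4-t_i)\},\qquad\rho=\min\Big\{1,\frac2{\sqrt N}\Big(\sum_i\varphi(3-t_i)^2\Big)^{1/2}\Big\}.$$
Now put $v^*=4\tau\sum_ie_i$ and
$$F_0(w)=\nu-\tau\sum_i(\gamma_ia_i+\chi_ib_i),\qquad F(w)=\rho F_0(w)+(1-\rho)(w-v^*).$$
The objective is $\Phi(v,w)=\langle F(v),w\rangle$. Note that $|v^*|\le\sqrt3/4$, so $v^*\in D$.

We have $\gamma_i\ge0$ and $\sum_i\gamma_i\le1$. Both $\gamma_i$ and $\chi_i$ vanish when $t_i\ge4$. Moreover,
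$$\gamma_i+\chi_i\ge1\quad\text{if $i$ is the first index with }t_i\le3.\tag{3.3}$$
Indeed, if $t_i\ge2$, then $\chi_i=1$. Otherwise $\mu_{i-1}=1$ and $\mu_i=0$.

**Property 1.** *Condition (2.2) holds with $L=100$.*

**Proof.** The vector $\gamma$ is a continuous piecewise affine function of the numbers $s_l=\varphi(t_l-2)$. On each piece its nonzero components are $1-s_{i_1},\ s_{i_1}-s_{i_2},\dots$, where $i_1<i_2<\cdots$. Hence $\gamma$ is 2-Lipschitz in $t$. The vector $\chi$ is 1-Lipschitz in $t$, so $F_0$ is $\sqrt5$-Lipschitz in $w$.

The function $\rho$ has Lipschitz constant $2/(\tau\sqrt N)=32$. On $\Omega$, both $|F_0|$ and $|w-v^*|$ are at most $3/2$. Thus $|F|\le3/2$, and $F$ has Lipschitz constant at most $\sqrt5+32\cdot3<100$. $\square$

**Property 2.** *The point $v^*$ is the unique solution of (2.1), and $F(v^*)=0$. Both (A) and (B) hold on $D$.*

**Proof.** At $v^*$ all $t_i$ equal 4, so $\rho=0$ and $F(v^*)=0$. Thus $v^*$ is a solution, and both (A) and (B) reduce to $\langle F(w),w-v^*\rangle\ge0$.

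For $w\in D$, inequality (3.2) and $\sum_i\gamma_i\le1$ give
$$\begin{aligned}\langle F_0(w),w-v^*\rangle&=\langle\nu,w\rangle-\tau\sum_i\gamma_i\langle a_i-b_i,w\rangle+\tau^2\sum_i(\gamma_i+\chi_i)(4-t_i)\\&\ge\tau^2\sum_i(\gamma_i+\chi_i)(4-t_i)\ge0.\end{aligned}$$
If $\rho>0$, some $t_i$ is less than 3, and the last sum is positive by (3.3). Therefore $\langle F(w),w-v^*\rangle>0$ for all $w\in D\setminus\{v^*\}$. No such $w$ is a solution. $\square$

**Property 3.** *Let $w\in\Omega$ and $i\le N/2$, and suppose that $|\langle b_l,w\rangle|<\tau$ for all $l\ge i$. Then $F(w)$ equals*
$$F^i(w)=\nu-\tau\sum_{l<i}(\gamma_la_l+\chi_lb_l)-\tau\mu_{i-1}a_i,$$
*which involves only $\nu$, $a_1,\dots,a_i$, and $b_1,\dots,b_{i-1}$. If $\tau>16\varepsilon$, then $w$ is not an $\varepsilon$-equilibrium.*

**Proof.** Under the hypothesis, $\rho=1$ and $\mu_l=\chi_l=0$ for $l\ge i$. This gives the formula.

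By (3.3), there is an index $l$ with $\gamma_l+\chi_l\ge1$. The point $w'=v^*+e_l/4$ lies in $D$, and $\langle F(w),v^*-w'\rangle\ge\tau/4$. If $\operatorname{dist}(w,D)\le\varepsilon/(LR)$, then (2.5) yields
$$\Phi(w,w)-\Phi(w,w')\ge\tau/4-3\varepsilon>\varepsilon.\qquad\square$$

## 4. EXAMPLES AND LOWER BOUNDS

We construct two cones satisfying (3.1). Let $Z\ge10^5$, and rescale so that $R=\theta=1$, $L=100$, and $\varepsilon=100/Z$. Let $N$ be the largest even integer less than $(Z/25600)^2$. Then $\tau>16\varepsilon$, and $N$ is of order $Z^2$. Put $\beta=\kappa/3$.

In both examples $w=(x,z)$, the vectors $\xi_{ij}$ lie in the space of $x$, and
$$g(w)=(Mx-z,\,-Mx-z),\qquad K=\{w\mid g(w)\le0\}.$$
In the first example, $z$ is a scalar subtracted from every component, and $\nu=(0,1)$. In the second, $z$ is a vector, and $\nu$ is the unit vector with $x=0$ and equal positive $z$-components.

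In either case $\nu$ is a Slater point. Any $w$ can be brought into $K$ by an increase of $z$ of length at most $\|g(w)_+\|$. Projection onto a cone does not increase the norm, so (2.4) holds with $\theta=1$. A constraint call amounts to one product with $M$ or $M^\top$.

Consider a method making at most $Q$ objective calls and fewer than $Nk/2$ constraint calls. We cut it off if it would exceed these limits, and regard its output as one more objective call. Divide the run into *rounds*, each consisting of some objective calls followed by one constraint call. Pad the run with zero constraint queries to $Nk$ rounds. Label the rounds lexicographically by pairs $(i,j)$, $1\le i\le N$, $1\le j\le k$. The rounds with a common $i$ form *stage* $i$.

All objective calls belong to stages $i\le N/2$. By Property 3, the method fails if
$$|\langle b_l,w\rangle|<\tau\quad\text{for every objective query $w$ of stage $i$ and every }l\ge i.\tag{4.1}$$

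Below, a *special problem* is one with linear $g$, a Slater point, and a unique solution, which has a zero multiplier and satisfies (A) and (B) on $D$. The letter $c$ denotes a positive absolute constant.

**Theorem 1.** *Let $\kappa\ge3$, $Z\ge10^5$, and $Q\ge1$. There are dimensions $n$, polynomial in $\kappa,Z,Q$, and $m$, polynomial in $\kappa,Z$, with the following property. Every deterministic method making at most $Q$ objective calls and fewer than $c\,\kappa^{2/3}Z^{8/3}$ constraint calls fails to find an $\varepsilon$-equilibrium of some special problem in the max-norm class.*

**Proof.** Put $k=\lfloor(\beta/(2\tau))^{2/3}\rfloor$ and $m_0=4Nk$. Let $x\in\mathbb R^d$ with $d=Q+1+Nk+N(k+1)$. The matrix $M$ consists of $N$ blocks
$$M_ix=\frac\beta{\sqrt k}\sum_{j=1}^k\langle c_{ij},x\rangle\,q_{ij},\qquad q_{ij}\in[-1,1]^{m_0}.$$
For each $i$, the vectors $q_{ij}$ will be mutually orthogonal, with $|q_{ij}|^2\ge m_0/2$.

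We first check the assumptions. Since $|\sum_js_jc_{ij}|\le2|s|$, the rows of $M$ have norm at most $2\beta$. Thus (2.3) holds with $G=3\beta=\kappa$. Also, $Me_l=0$. For $w\in K$,
$$\langle\nu,w\rangle=z\ge\|M_ix\|_\infty\ge\frac{|M_ix|}{\sqrt{m_0}}\ge\frac\beta{\sqrt{2k}}\Big(\sum_j\langle c_{ij},x\rangle^2\Big)^{1/2}.$$
By the choice of $k$, this implies (3.1).

We choose the vectors as the method runs. At the start of stage $i$, choose $\xi_{i0}$. Answer the objective calls of this stage with $F^i$. In round $(i,j)$, after the constraint query has been submitted, choose $\xi_{ij}$ and $q_{ij}$. The rules are as follows.

- Each new $\xi$ is a unit vector orthogonal to the earlier ones and to all $x$-vectors submitted so far. The value of $d$ permits this.
- The vector $q_{ij}$ is orthogonal to $q_{i1},\dots,q_{i,j-1}$ and to the $i$th block of every vector submitted so far for multiplication by $M^\top$.

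The second rule imposes at most $m_0/2$ homogeneous linear equations. Take for $q_{ij}$ a vertex of the intersection of their solution space with the cube. At least $m_0/2$ of its coordinates are $\pm1$, as required.

Answer the constraint query using only the terms of $M$ with indices up to $(i,j)$. For each later index, the vectors $c_{lj'}$ and $q_{lj'}$ are orthogonal to the relevant parts of this query. Hence the answer agrees with the final matrix.

Every $b_l$ with $l\ge i$ is chosen after all objective queries of stage $i$, so it is orthogonal to them. Thus (4.1) holds, and the objective answers agree with the final $F$. The method therefore has this same run on the final problem, and fails. Finally, $Nk/2\ge c\,\kappa^{2/3}Z^{8/3}$. $\square$

In the Euclidean norm the inner chains can be longer. They can also be hidden from randomized methods.

**Theorem 2.** *Let $\kappa\ge3$, $Z\ge10^5$, and $Q\ge1$. There are dimensions $n,m$, polynomial in $\kappa,Z,Q$, with the following property. Every randomized method making at most $Q$ objective calls and fewer than $c\,\kappa Z^3$ constraint calls finds an $\varepsilon$-equilibrium with probability at most $1/10$ on some special problem in the Euclidean class.*

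**Proof.** Put $k=\lfloor\beta/(2\tau)\rfloor$. Let $x=(x_0,\dots,x_k)$ consist of *layers* $x_j\in\mathbb R^d$. Draw independent Haar-distributed orthogonal matrices $O_1,\dots,O_k$ and an independent uniform orthonormal system $\xi_{10},\dots,\xi_{N0}$ in layer 0. Define $\xi_{ij}=O_j\xi_{i,j-1}$, regarded as a vector of layer $j$, and
$$(Bx)_j=\omega_jx_j-\omega_{j-1}O_jx_{j-1},\qquad1\le j\le k.$$
Then $|Bx|\le2|x|$, $Be_i=0$, and $\langle c_{ij},x\rangle=\langle\xi_{ij},(Bx)_j\rangle$.

Take a list of $m_0$ sign vectors of length $kd$ such that a uniformly chosen member has unbiased, four-wise independent coordinates. Such a list exists with $m_0=O((kd)^2)$ [12]. Let $E$ have these vectors, divided by $\sqrt{m_0}$, as its rows.

For a random member $s$, the variable $X=\langle s,y\rangle$ satisfies $\mathbb EX^2=|y|^2$ and $\mathbb EX^4\le3|y|^4$. The Hölder inequality gives $\mathbb E|X|\ge|y|/\sqrt3$. Thus
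$$|Ey|=|y|,\qquad m_0^{-1/2}\|Ey\|_1\ge|y|/\sqrt3.$$
Set $M=\beta EB$. Then $|g(w)|\le\sqrt8\,\beta|w|\le\kappa|w|$. On $K$ we have $\langle\nu,w\rangle\ge\beta|Bx|/\sqrt3$, which implies (3.1).

Fix the random choices of the method. Consider the simulated run in which objective calls of stage $i$ are answered with $F^i$ and constraint calls are answered exactly. A constraint call requires one product with each $O_l$, or one with each $O_l^\top$. We expose the random data in the following order. At the start of stage $i$, expose $\xi_{i0}$. In round $(i,j)$, after the constraint query is submitted:

1. compute the required products for $l\ne j$;
2. expose $\xi_{ij}=O_j\xi_{i,j-1}$;
3. compute the required product for $l=j$.

Every simulated answer is a function of data already exposed.

At any moment, let $W_j$ be the span of the following vectors of layer $j$: the components of objective queries, the arguments and results of products, and the exposed vectors $\xi$. Its dimension is at most $J=Q+1+2Nk+N$. Let $\varrho_{ij}$ be the length of the projection of $\xi_{ij}$ onto $W_j$, with $W_j$ taken just before $\xi_{ij}$ is exposed.

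A uniform unit vector $\zeta$ in a subspace of dimension at least $d-J$ satisfies
$$\mathbb E|\pi_W\zeta|\le\delta:=\sqrt{J/(d-J)}$$
for any fixed subspace $W$ of dimension at most $J$. Hence $\mathbb E\varrho_{i0}\le\delta$.

For $j\ge1$, let $S$ be the subspace on which $O_j$ is known just before $\xi_{ij}$ is exposed. No product with $O_j$ or $O_j^\top$ is computed between the exposures of $\xi_{i,j-1}$ and $\xi_{ij}$. Therefore $|\pi_S\xi_{i,j-1}|\le\varrho_{i,j-1}$.

By invariance of the Haar measure, given the history, $O_j$ is a uniform isometry from $S^\perp$ onto $(O_jS)^\perp$. Consequently,
$$\xi_{ij}=O_j\pi_S\xi_{i,j-1}+|\pi_{S^\perp}\xi_{i,j-1}|\,\zeta,$$
where $\zeta$ is conditionally uniform on the unit sphere of $(O_jS)^\perp$. It follows that $\mathbb E\varrho_{ij}\le\mathbb E\varrho_{i,j-1}+\delta$, and so $\mathbb E\varrho_{ik}\le(k+1)\delta$.

Choose $d$, polynomial in $\kappa,Z,Q$, so that $N(k+1)\delta\le\tau/10$. By the Markov inequality, with probability at least $9/10$ all $\varrho_{ik}$ are less than $\tau$. Objective queries lie in the unit ball, and those of stage $i$ precede the exposure of every $b_l$ with $l\ge i$. Hence (4.1) holds on this event.

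By Property 3 and induction on the calls, the actual run then coincides with the simulated one and fails. Averaging over the choices of the method gives a fixed problem on which it succeeds with probability at most $1/10$. Finally, $Nk/2\ge c\,\kappa Z^3$. $\square$

## 5. FORECAST-TYPE METHODS ATTAINING THE BOUNDS

Rescale so that $L=R=\theta=1$. Then $G=\kappa$ and $\varepsilon=1/Z$, and $H$ stands for the original $\theta HR$. Put $\eta=\varepsilon/10$ and let $0<r\le\eta\le1$.

**Definition 3.** *A forecast at $v\in\Omega$ consists of a point $u\in\Omega$ and an affine function $\ell$, nonpositive on $D$, such that*
$$\langle F(v),u-v\rangle+3\operatorname{dist}(u,D)+2|u-v|^2\le\ell(v)-r|F(v)+\nabla\ell|+\eta r.\tag{5.1}$$

Start at $v=0$. At each iteration, compute a forecast and put $s=F(u)+\nabla\ell$. If $|s|\le4\eta$, return $u$. Otherwise move to
$$v^+=\pi_\Omega\Big(v-\frac r2\,\frac s{|s|}\Big).\tag{5.2}$$
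This is a separating-hyperplane step of the kind used by Solodov and Svaiter [13].

**Lemma 1.** *The process returns an $\varepsilon$-equilibrium after at most $1+4/r^2$ iterations.*

**Proof.** Replacing $F(v)$ by $F(u)$ on both sides of (5.1) costs at most $|u-v|^2+r|u-v|\le2|u-v|^2+\eta r$. For $w\in D$ we also have $\ell(v)\le\langle\nabla\ell,v-w\rangle$. Therefore
$$\langle F(u),u-w\rangle+3\operatorname{dist}(u,D)\le\langle s,v-w\rangle-r|s|+2\eta r\qquad\forall w\in D.\tag{5.3}$$

If $|s|\le4\eta$, the right side is at most $\varepsilon$. Convexity gives $\Phi(u,u)-\Phi(u,w)\le\varepsilon$. Taking $w=\pi_D(u)$ gives $2\operatorname{dist}(u,D)\le\varepsilon$.

If $|s|>4\eta$, take $w=v^*$. By (2.5), the left side of (5.3) is nonnegative, so $\langle s,v-v^*\rangle\ge r|s|/2$. Hence $|v^+-v^*|^2\le|v-v^*|^2-r^2/4$. Initially $|v-v^*|\le1$. $\square$

Let $\Delta$ denote the probability simplex. We use the following result [11, Theorem 1.2]. If the rows of a matrix $P$ have norm at most 1, a deterministic algorithm finds $|x|\le1$ and $y\in\Delta$ with
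$$\max_j(Px)_j+|P^\top y|\le\delta$$
using $\widetilde O(\delta^{-2/3})$ products with $P$ and $P^\top$. We need a version with arbitrary constant terms.

**Lemma 2.** *For such a matrix $P$, a known vector $b$, and $0<\delta\le1$, a deterministic algorithm uses $\widetilde O(\delta^{-2/3})$ products to find $|x|\le2$ and $y\in\Delta$ with*
$$\max_j(Px+b)_j\le\langle b,y\rangle-\tfrac18|P^\top y|+6\delta.$$

**Proof.** Shift $b$ so that $\max_jb_j=0$. Discard the rows with $b_j<-4$, since they never attain the maximum on $|x|\le2$.

For $t\in[-4,4]$, apply the cited algorithm to the matrix $(P,\ b-t\mathbf1)/9$ with accuracy $\delta/9$. It returns $(x,x_0)$ in the unit ball and $y\in\Delta$ with
$$\max_j\big(Px+x_0(b-t\mathbf1)\big)_j\le-\rho+\delta,\tag{5.4}$$
where $\alpha=|P^\top y|$, $\beta=t-\langle b,y\rangle$, and $\rho=\sqrt{\alpha^2+\beta^2}$.

Let $\rho^*(t)$ be the minimum of the last expression over $y\in\Delta$. It is 1-Lipschitz in $t$. The left side of (5.4) is at least $-\rho^*(t)$, so $\rho^*(t)\le\rho\le\rho^*(t)+\delta$. Averaging the rows of (5.4) with weights $y$ gives
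$$\rho-\delta\le\alpha+x_0\beta.\tag{5.5}$$

Call $t$ *high* if $\beta>0$ and $x_0\ge1/2$, and *low* otherwise. The value $-4$ is low. The value $4$ is high, by (5.5) and $\beta\ge4$. For a high value, (5.4) gives
$$\max_j(Px/x_0+b)_j\le t-\rho+2\delta.$$

For a low value, we claim that $\beta+\alpha/8\le\rho+\delta$. This is clear if $\beta\le0$ or $\alpha\le8\delta$. Otherwise (5.5) gives $\rho\le2\alpha+2\delta\le4\alpha$, and then $\rho-\beta\ge\alpha^2/(2\rho)\ge\alpha/8$. Thus, for a low value,
$$\langle b,y\rangle-\alpha/8\ge t-\rho-\delta.$$

Bisection finds a low $t_-$ and a high $t_+$ with $0<t_+-t_-\le\delta$. The corresponding values of $\rho$ satisfy $\rho_-\le\rho_++2\delta$. Take $x/x_0$ from $t_+$ and $y$ from $t_-$. $\square$

**Theorem 3.** *Let $\kappa\ge3$ and $Z\ge2$. An $\varepsilon$-equilibrium can be found with the following numbers of constraint calls:*

*(a) $O((1+\theta HR)^2\kappa Z^3)$ in the Euclidean class, deterministically;*

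*(b) $\widetilde O(Z^{8/3})$ in the max-norm class, deterministically;*

*(c) $O(Z^2\ln^2(mZ))$ in the max-norm class with affine $g$, by a randomized method that succeeds with probability at least $9/10$.*

*Each method makes $O(Z^2)$ objective calls. The constants in this last bound and in (b), (c) depend only on $\kappa$ and $\theta HR$.*

**Proof.** By Lemma 1, it suffices to construct forecasts. Let $\hat g(w)=g(v)+\nabla g(v)(w-v)$. By convexity, $\hat g\le0$ on $D$.

*Part (a).* Put $r=\eta/(4+3H)$, and let $U$ be the ball of radius $r$ about $v$. Consider
$$\min_{w\in\Omega\cap U}\ \max_{p\ge0,\ |p|\le3}\ \langle F(v),w-v\rangle+\langle p,\hat g(w)\rangle.$$
For a bilinear saddle problem with matrix norm at most $\kappa$, on convex compact sets of diameters $d_1,d_2$, the prox-method [14] reaches duality gap $\delta$ with $O(1+\kappa d_1d_2/\delta)$ products. Thus $O(\kappa/\eta)$ calls give $u\in\Omega\cap U$ and $p\ge0$ such that
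$$\langle F(v),u-v\rangle+3|\hat g(u)_+|\le\min_{w\in\Omega\cap U}\{\langle F(v),w-v\rangle+\langle p,\hat g(w)\rangle\}+\eta r/2.$$

Let $w^\circ$ attain this minimum. Since $\Omega$ meets the interior of $U$, there is an outward normal $q$ to $\Omega$ at $w^\circ$, possibly zero, such that $w^\circ$ minimizes $\langle F(v),w-v\rangle+\ell(w)$ on $U$, where
$$\ell(w)=\langle p,\hat g(w)\rangle+\langle q,w-w^\circ\rangle.$$
This function is nonpositive on $D$, and the minimum equals $\ell(v)-r|F(v)+\nabla\ell|$. By (2.3) and (2.4),
$$3\operatorname{dist}(u,D)+2|u-v|^2\le3|\hat g(u)_+|+(2+3H/2)r^2=3|\hat g(u)_+|+\eta r/2.$$
This proves (5.1), and (a) follows.

*A model for the max-norm.* Let $\hat g_0$ be the linearization at $v$ of $(|w|^2-1)/2$. It is nonpositive on $\Omega$. Put
$$\Lambda=1+3\kappa,\qquad C=2+(\Lambda+3H)/2,\qquad r=\eta/(512C),$$
$$f(w)=\langle F(v),w-v\rangle+\Lambda\hat g_0(w)_++3\|\hat g(w)_+\|_\infty.$$
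For any $u'\in\mathbb R^n$ and $u=\pi_\Omega(u')$, we have $|u-v|\le|u'-v|$ and
$$|u-u'|\le\hat g_0(u')_++\tfrac12|u'-v|^2,$$
$$\operatorname{dist}(u,D)\le\|\hat g(u')_+\|_\infty+\kappa|u-u'|+\tfrac H2|u'-v|^2.$$
Hence the left side of (5.1) is at most $f(u')+C|u'-v|^2$. It is therefore enough to obtain
$$f(u')+C|u'-v|^2\le\ell(v)-r|F(v)+\nabla\ell|+\eta r.\tag{5.6}$$

*Part (b).* The function $f$ is the maximum of $2m+2$ affine functions with gradients of norm at most $2\Lambda$. Every convex combination of them has the form $\langle F(v),w-v\rangle+\ell(w)$, with $\ell\le0$ on $D$.

Apply Lemma 2 to $x\mapsto f(v+8rx)/(16\Lambda r)$ with $\delta=\eta/(192\Lambda)$. Each product costs one constraint call. We obtain $u'$ and $\ell$ with
$$|u'-v|\le16r,\qquad f(u')\le\ell(v)-r|F(v)+\nabla\ell|+\eta r/2.$$
Since $256Cr^2=\eta r/2$, inequality (5.6) holds. A forecast thus costs $\widetilde O(Z^{2/3})$ calls, which proves (b).

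*Part (c).* Here $H=0$, and constants may depend on $\kappa$. We precondition all forecasts with one random sketch. The idea is related to the iterative Hessian sketch [15], and the inner iteration is the relatively smooth gradient method of [16].

First replace each constant term $g_j(0)$ by $\max\{g_j(0),-\kappa\}$. This changes neither $D$ nor $g_+$ on $\Omega$, and it ensures $|g_j|\le2\kappa$ there. Let $A$ be the matrix $3\nabla g$ with a zero row appended, and let $b$ be $3g(v)$ with a zero entry appended. The matrix $A$ does not depend on $v$. Put $\alpha=1/(2C)$.

For $\lambda\in[0,\Lambda]$ and $y\in\Delta$, define
$$\ell(v+h)=\lambda\hat g_0(v+h)+\langle y,Ah+b\rangle,\qquad s_0=F(v)+\lambda v+A^\top y,\qquad x=-\alpha s_0.$$
Then $\ell\le0$ on $D$, $s_0=F(v)+\nabla\ell$, and
$$f(v+x)+C|x|^2=\ell(v)-\tfrac\alpha2|s_0|^2+E_1+E_2,$$
where
$$E_1=\max_j(Ax+b)_j-\langle y,Ax+b\rangle,\qquad E_2=\Lambda\hat g_0(v+x)_+-\lambda\hat g_0(v+x).$$
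Since $-\frac\alpha2|s_0|^2\le-r|s_0|+Cr^2$, inequality (5.6) holds for $u'=v+x$ as soon as
$$E_1+E_2\le\eta r/2.\tag{5.7}$$

Put $\mu=\eta r/(4\ln(m+1))$. Let $y_\lambda$ minimize over $\Delta$ the function
$$\psi(y)=\tfrac\alpha2|F(v)+\lambda v+A^\top y|^2-\langle b,y\rangle+\mu\sum_jy_j\ln y_j,$$
and let $x_\lambda$ be the corresponding $x$. The optimality condition says that $y_\lambda$ maximizes $\langle y,Ax_\lambda+b\rangle-\mu\sum_jy_j\ln y_j$. Hence $E_1\le\eta r/4$ at $y_\lambda$. It also shows that $x_\lambda$ minimizes
$$\langle F(v)+\lambda v,x\rangle+\mu\ln\sum_je^{(Ax+b)_j/\mu}+\frac{|x|^2}{2\alpha}.$$
Therefore $x_\lambda$ is $\alpha$-Lipschitz in $\lambda$.

To compute $y_\lambda$, draw once an $n\times J$ matrix $S$ with independent $N(0,1/J)$ entries, and obtain $AS$ with $J$ calls. The matrix deviation inequality [17, Theorem 9.1.1] states that, for bounded $T\subset\mathbb R^n$ and a standard Gaussian vector $\zeta$,
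$$\mathbb E\sup_{x\in T}\big||S^\top x|-|x|\big|=O\Big(J^{-1/2}\,\mathbb E\sup_{x\in T}|\langle\zeta,x\rangle|\Big).$$
For $T=\{A^\top h\mid\|h\|_1\le1\}$, the expectation on the right is $O(\sqrt{\ln(m+1)})$. Thus, for some $J=O(Z^2\ln^2(m+1))$, with probability at least $9/10$,
$$\big||S^\top A^\top h|-|A^\top h|\big|\le\sqrt{\mu/(2\alpha)}\;\|h\|_1\qquad\forall h.\tag{5.8}$$
This event is uniform in $h$, so it covers all later adaptive choices. Assume that it occurs; in any case, stop the method at the stated budget.

Let $V$ and $\widetilde V$ be the Bregman divergences of $\psi$ and of $\frac\alpha2|S^\top A^\top y|^2+\mu\sum_jy_j\ln y_j$, respectively. With $h=y'-y$,
$$V(y',y)=\tfrac\alpha2|A^\top h|^2+\mu\,\mathrm{KL}(y',y),\qquad\widetilde V(y',y)=\tfrac\alpha2|S^\top A^\top h|^2+\mu\,\mathrm{KL}(y',y).$$
The Pinsker inequality $\|h\|_1^2\le2\,\mathrm{KL}(y',y)$ and (5.8) give $V\le2\widetilde V$ and $\widetilde V\le2V$. Starting at the center of $\Delta$, iterate
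$$y^+=\operatorname{argmin}\{\langle\nabla\psi(y),y'\rangle+2\widetilde V(y',y)\mid y'\in\Delta\}.$$
The iterates are positive, and each step takes two calls. From $V\le2\widetilde V$ and the three-point inequality,
$$\psi(y^+)\le\psi(y_\lambda)-V(y_\lambda,y)+2\widetilde V(y_\lambda,y)-2\widetilde V(y_\lambda,y^+).$$
Hence $\widetilde V(y_\lambda,y^+)\le\frac34\widetilde V(y_\lambda,y)$. The initial divergence is $O(1)$. Therefore $O(\ln(1/(\mu\delta)))$ steps give $\|y-y_\lambda\|_1\le\delta$. At this $y$, the quantities $x$, $E_1$, and $\hat g_0(v+x)$ differ from their values at $y_\lambda$ by $O(\delta)$.

It remains to choose $\lambda$. If the computed value of $\hat g_0(v+x)$ is nonpositive at $\lambda=0$, or nonnegative at $\lambda=\Lambda$, take that endpoint. Then $E_2=0$. Otherwise bisect until the computed value changes sign on an interval of length at most $\delta$. By the Lipschitz property of $x_\lambda$, either end of this interval has $E_2=O(\delta)$.

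Taking $\delta$ to be a sufficiently small constant multiple of $\eta r$ gives (5.7). Each forecast costs $O(\ln^2(mZ))$ calls. Lemma 1 and the bound on $J$ complete the proof. $\square$

## 6. ECONOMIC INTERPRETATION

The examples describe a planner who launches $N$ products in succession. For product $i$, the planner acts on the input $a_i$ and observes the output $b_i$. Between them lies a supply chain of $k$ links, which the constraints require to be balanced. A tolerance $z$ for imbalance can be bought at the charge $\langle\nu,w\rangle$.

At an admissible plan, this charge covers any loss from raising an input whose output has not yet responded. That is why (B) holds on $D$. It does not help the planner find a balanced plan: each exchange of quantities and prices discloses one more link, and the next product is unknown until the whole chain has been traced.

If imbalance is measured by the largest individual deficit, a deterministic planner may have to trace a chain of order $\varepsilon^{-2/3}$ for each of about $\varepsilon^{-2}$ products. With affine balances, a planner who first tries random plans learns enough to serve all products at once. If imbalance is measured in the Euclidean norm, the chains have length of order $\varepsilon^{-1}$, and randomization does not shorten the work. In that setting, the extension of antisymmetry from $D$ to $\Omega$ in [1] is worth exactly one power of $1/\varepsilon$.

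We have not determined the randomized complexity of the max-norm class. Theorem 3(c) is only an upper bound, and its proof does not extend to nonlinear constraints, whose Jacobian changes from one forecast to the next.
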